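# A Local Calibration Approach to Adversarial First-Price Auctions: Exact Minimax Regret Rates with and without Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder in repeated first-price auctions rarely has a correct model of the competition. A model-free goal is to earn nearly as much as the best Lipschitz mapping from values to bids, whatever the values and competing bids turn out to be. When the highest competing bid is always revealed, the published bounds on the minimax regret over $T$ auctions are $\Omega(\sqrt T)$ and $O(\sqrt T\log T)$. We show that neither is tight: the minimax regret is $\Theta(\sqrt T\log^{3/4}T)$. When only the winning bid is revealed and competitors may react to past bids, we show that it is $\Theta(\sqrt T\log^{5/4}T)$. Censoring therefore costs a factor of exactly $\sqrt{\log T}$. One algorithm attains both rates. It treats the auction as a newsvendor problem and corrects a global model on nested pooling regions, with a step size inversely proportional to the bias that remains in each region. The first lower bound adapts an argument from geometric matching. The second uses a competitor whose randomness repeats until the bidder pays to observe it.

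## 1 Introduction

A bidder in a first-price auction weighs two errors. A high bid overpays, and a low bid forfeits the item. The best compromise depends on the bidder's value, since valuable items tend to attract stronger competition. It also depends on competitors whose behavior may change over time and may respond to the bidder's own actions.

Han et al. (2020a) therefore make no statistical assumption. They compare the bidder with the best 1-Lipschitz bidding policy in hindsight and obtain regret $O(\sqrt T\log T)$, against a lower bound of $\Omega(\sqrt T)$. Their bidder sees the highest competing bid after every auction. This leaves two questions. What is the true order of the minimax regret? And how much larger is it when only the transaction price is announced, so that a winner never learns how low it could have bid?

Our approach to the first question resembles an idea that Cao (2024) develops for the feature-based newsvendor. A globally trained model may be misspecified, but its bias is similar at nearby contexts, so local data can correct it. The error left after this correction is governed by the *gap*, the amount by which the bias varies over the pooling region. A small region has a small gap but few observations.

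We apply a local correction recursively, so that the model calibrated on one region becomes the global model for its two halves. If all $\log T$ scales are charged their worst-case gap, the regret is $\sqrt T\log T$. With affine corrections, however, a Lipschitz policy cannot have a large gap at most scales. Its squared relative gaps, averaged over regions, have a bounded sum across scales. Letting each region learn its own gap reduces the regret to $\sqrt T\log^{3/4}T$.

For the second question, the quantity of local data is itself a decision, because lower bids reveal more. We let the algorithm trust a correction according to how often its consequences are observed. This gives one scalar equation for each quantile of the bid distribution, and it raises the regret by a factor of $\sqrt{\log T}$. We then show that no bidder can avoid this factor.

### 1.1 Our Contributions

(I) *Full information*: The minimax regret is $\Theta(\sqrt T\log^{3/4}T)$. This improves both the upper and the lower bound in Han et al. (2020a). The upper bound allows adaptive competitors, and the lower bound already holds for i.i.d. auctions.

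(II) *Censored feedback*: Against adaptive competitors, the minimax regret is $\Theta(\sqrt T\log^{5/4}T)$. The censored problem is thus strictly harder than the uncensored one.

(III) *Method*: The same algorithm is optimal, up to constants, under both kinds of feedback. Each round requires polynomially many arithmetic operations and scalar root computations.

## 2 Literature Review

*Learning to Bid.* With i.i.d. competing bids, Balseiro et al. (2019) obtain regret $\tilde O(T^{2/3})$ from win–loss feedback, and Han et al. (2020b) obtain $\tilde O(\sqrt T)$ from the winning bid. Fu et al. (2026) study censoring in a stochastic contextual model with budgets. Cesa-Bianchi et al. (2024) compare feedback models when the benchmark is a fixed bid.

The closest work is Han et al. (2020a), whose benchmark we adopt. They chain experts across scales and observe that a slightly higher bid is never much worse than a lower one. We use both ideas. Our algorithm differs in that it learns the gap of each region and operates under censoring.

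*Chaining and Partial Feedback.* Cesa-Bianchi et al. (2017) study Lipschitz policies under one-sided feedback. For discontinuous auction losses and a one-dimensional context, their bound is $\tilde O(T^{2/3})$. Hierarchical algorithms have since been developed for two-point feedback (Eldowa and Gaillard 2026) and for bilateral trade (Di Gregorio et al. 2026). Our potential is a nested soft minimum of the kind associated with dilated entropy (Hoda et al. 2010). Our estimator is a form of implicit exploration (Neu 2015). Withholding probability from rarely observed actions appears in small-loss bounds (Allenberg et al. 2006, Lykouris et al. 2018).

*Local Calibration and Matching.* Our corrections resemble the global training with local calibration of Cao (2024), whose terminology we adopt; no theorem of that paper is needed. The exponent $3/4$ comes from geometric matching (Shor 1986, Leighton and Shor 1989; see also Talagrand 2021). The hard policies in Section 5.1 follow the construction in that literature, and the square summability of affine approximation errors is classical (Jones 1990). We contribute an online algorithm that attains this exponent on arbitrary sequences, and matching bounds with exponent $5/4$ under censoring.

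## 3 Model

### 3.1 Problem Setup

In round $t=1,\dots,T$, an adversary chooses a value $v_t\in[0,1]$ and a highest competing bid $m_t\in[0,1]$. It may use past bids and private randomness, but not the bidder's randomization in the current round. It is *oblivious* if it ignores the bids. The bidder sees $v_t$, bids $b_t\in[0,1]$, and earns $r_t(b_t)$, where
$$r_t(b)=(v_t-b)\,\mathbf 1\{b\ge m_t\}.$$
Under *full information*, the bidder then sees $m_t$. Under *censored feedback*, it sees only $\max\{b_t,m_t\}$.

Let $\mathcal F$ be the class of 1-Lipschitz functions from $[0,1]$ to $[0,1]$. The regret is
$$R_T=\sup_{f\in\mathcal F}\sum_{t=1}^T r_t(f(v_t))-\sum_{t=1}^T r_t(b_t).$$
The minimax regret is the infimum over bidders of the supremum over adversaries of $\mathbb E R_T$. Throughout, logarithms are natural, and $c,C>0$ are absolute constants that may change between appearances.

### 3.2 Preliminary: The Auction as a Newsvendor Problem

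Let the bidder draw an independent $U_t\sim\mathrm{Unif}[0,1]$, and define a *demand* and a loss by
$$Y_t=\begin{cases}\min\{U_t,m_t\}&\text{if }U_t\le v_t,\\ U_t&\text{otherwise,}\end{cases}\qquad \ell_t(a)=a+\mathbb P(Y_t>a).$$
The probability is over $U_t$ alone. This is the loss of a newsvendor who orders $a\in[0,1]$ at unit cost and pays a fixed penalty for a stockout.

**Lemma 1.** *For every $a\in[0,1]$, we have $r_t(\min\{a,v_t\})=1-\ell_t(a)\ge r_t(a)$. After bidding $\min\{a,v_t\}$ under censored feedback, the bidder knows whether $Y_t>a$, and if so it knows $Y_t$.*

It therefore suffices to control the regret for the losses $\ell_t$. Ordering $\epsilon$ too much costs at most $\epsilon$, while ordering $\epsilon$ too little can cost a constant. For this reason, all our corrections approach a policy from above.

**Example 1 (The Gap Across Scales).** Consider $f(v)=v$. A constant correction on a region of length $w$ leaves a gap of order $w$ at every scale, while an affine correction leaves none. Now consider a sawtooth with slopes $\pm1$ and period $w_0$. An affine correction leaves a gap of order $w$ when $w\approx w_0$. The relative gap is small on much longer regions and zero on most shorter ones. ♣

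## 4 Bidding with Nested Local Calibration

### 4.1 Algorithm

The algorithm has two parameters, a depth $L\ge1$ and a number $\kappa\in(0,1/L]$.

*Regions and bands.* The pooling regions of level $j=0,\dots,L$ are the dyadic intervals of length $2^{-j}$, which partition $[0,1]$. Let $\delta_j=2^{-j}/\sqrt L$. A *band* $u$ on a level-$j$ region $I$ consists of a model $g_u$ and a claimed gap $\rho_u$. The model is affine on $I$, with endpoint values in $\delta_j\mathbb Z$, and the gap is a positive multiple of $\delta_j$. The order and the step size of the band are
$$a_u(v)=\min\{1,\max\{0,g_u(v)+\rho_u\}\},\qquad \eta_u=\kappa/\rho_u .$$

A band $u'$ on a half $I'$ of $I$ *refines* $u$ if $|g_{u'}-g_u|+\rho_{u'}\le\rho_u$ on $I'$. We call $(u,u')$ an *edge*, and write $\mathcal R(u,I')$ for the set of refinements. This set contains the restriction of $u$. Counting the two endpoint values and the gap gives
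$$|\mathcal R(u,I')|\le 2k(4k+1)^2\le 50k^3,\qquad k=\rho_u/\delta_j. \tag{1}$$
The *root* band has $g=0$, and its gap is the smallest multiple of $\delta_0$ that is at least 6. We use only bands that descend from the root.

*Weights.* Let $W$ assign a real cost to every edge. Set $\Phi_u(W)=0$ at level $L$. At the other levels, set
$$\Phi_u(W)=-\frac1{\eta_u}\sum_{I'}\log\Bigg(\frac1{|\mathcal R(u,I')|}\sum_{u'\in\mathcal R(u,I')}e^{-\eta_u[W(u,u')+\Phi_{u'}(W)]}\Bigg), \tag{2}$$
where $I'$ ranges over the two halves. Write $\Phi(W)$ for the value at the root.

Given $W$ and a value $v$, define a random *path* $u_0,\dots,u_L$ from the root. From $u$, it moves to a refinement $u'$ on the half containing $v$, with probability proportional to the corresponding exponential in (2). Put $a_j=a_{u_j}(v)$ and $\eta_j=\eta_{u_{j-1}}$. Since the bands are nested,
$$1=a_0\ge a_1\ge\dots\ge a_L,\qquad \kappa/7\le\eta_1\le\dots\le\eta_L,\qquad \eta_j(a_{j-1}-a_j)\le2\kappa. \tag{3}$$

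*The order distribution.* For $y\in[0,1]$, let $\eta(y)=\eta_j$ if $a_j<y\le a_{j-1}$, and let $\eta(y)=\infty$ if $y\le a_L$. With expectations over the path, define
$$q(y)=\begin{cases}1&\text{(full information)},\\[2pt] \min\Big\{z\ge0:\ \mathbb E\frac1{z+\eta(y)}\le1\Big\}&\text{(censored)},\end{cases}\qquad G(y)=\mathbb E\,\frac{q(y)}{q(y)+\eta(y)}. \tag{4}$$
By (3), $\eta(\cdot)$ is nonincreasing. Hence $q$ and $G$ are nondecreasing, left-continuous step functions, with $G(0)=0$ and $G\le1$. There is thus a random order $A\in[0,1]$ with $\mathbb P(A<y)=G(y)$ on $[0,1]$.

In the censored case $G=q$, because either $q(y)=0$ or the constraint in (4) is tight. So under both kinds of feedback, $q(y)$ is the probability that a demand at $y$ is used in the update below.

**Algorithm 1: Nested Local Calibration (NLC).** Start with $W_0=0$. In round $t$:

1. Observe $v_t$, and compute $q$ and $G$ from $W_{t-1}$ and $v_t$.
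2. Draw $A_t$ from $G$, bid $\min\{A_t,v_t\}$, and draw $U_t$.
3. Set $O_t=1$ under full information, and $O_t=\mathbf 1\{A_t<Y_t\}$ under censoring.
4. For each edge $(u,u')$ such that the region of $u'$ contains $v_t$, put $a=a_u(v_t)$, $a'=a_{u'}(v_t)$, and
$$w_t(u,u')=-(a-a')+\frac{O_t\,\mathbf 1\{a'<Y_t\le a\}}{\eta_u}\log\Big(1+\frac{\eta_u}{q(Y_t)}\Big). \tag{5}$$
The last term is zero when $O_t=0$. Set $w_t=0$ on all other edges, and let $W_t=W_{t-1}+w_t$.

Intuitively, $a_L$ is the fully calibrated order, and $G$ adds safety stock to it. A correction that lowers the order past $y$ is accepted with probability $q(y)/(q(y)+\eta(y))$. Corrections that were learned with large steps, or that are seldom checked against data, are accepted less often.

We will take $2^L=O(\sqrt T)$, so the number of edges is polynomial in $T$. A backward pass computes (2), and a forward pass computes the edge probabilities needed in (4).

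### 4.2 Regret Guarantees

A *plan* selects one band on every region, starting from the root, so that each band refines the one selected on its parent region. Its *complexity* is
$$\sum_{(u,u')}\rho_u\log|\mathcal R(u,I')|,$$
where the sum runs over the edges of the plan and $I'$ is the region of $u'$.

**Proposition 1 (Total Gap).** *Every $f\in\mathcal F$ has a plan of complexity at most $712\sqrt L$ whose level-$L$ orders lie between $f$ and $f+10\cdot2^{-L}$.*

Worst-case gaps would give complexity of order $L$. The reduction to $\sqrt L$ is the source of the exponent $3/4$. The next result bounds the cost of the safety stock.

**Proposition 2 (Safety Stock).** *In every round, $\mathbb EA-\mathbb Ea_L\le2\kappa L\Lambda$, where $\Lambda=1$ under full information and $\Lambda=2\log(10/\kappa)$ under censoring.*

**Theorem 1 (Regret of NLC).** *Against every adversary,*
$$\mathbb ER_T\le\frac{1424\sqrt L}{\kappa}+\kappa LT(7+2\Lambda)+10\,T\,2^{-L}.$$
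*Let $T\ge2$ and $L=\lceil\frac12\log_2T\rceil$. Under full information, $\kappa=T^{-1/2}L^{-1/4}$ gives $\mathbb ER_T\le C\sqrt T\log^{3/4}T$. Under censoring, $\kappa=T^{-1/2}L^{-3/4}$ gives $\mathbb ER_T\le C\sqrt T\log^{5/4}T$.*

The first term is the cost of learning the corrections, and the second is the cost of guarding against their errors. The feedback model enters only through $\Lambda$. The proofs are in Appendix A.

## 5 The Cost of Noise and the Cost of Censoring

This section shows that both rates in Theorem 1 are optimal. We assume throughout that $T$ exceeds an absolute constant. The proofs are in Appendix B.

### 5.1 Full Information

Let $n$ be the largest integer with $N:=8^{2n+1}\le T^{1/20}$, so that $n\asymp\log T$. Let $\theta=1/(4\sqrt n)$. The *cells* of level $i$ divide $[1/2,1]$ into $8^i$ equal intervals. The *grid* consists of the $N$ midpoints of the cells of level $2n+1$.

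Let $\sigma$ assign a sign to each cell of levels $n+1,\dots,2n$. We build a function $\varphi_\sigma$ level by level, starting from zero. The current function is affine on each cell $I$ of the next level. Call $I$ *active* if its slope there is at most $3/4$ in absolute value. On each active cell, add the tent $\sigma_I\theta\,\mathrm{dist}(\cdot,I^c)$. The result, extended by zero to $[0,1]$, is 1-Lipschitz and satisfies $|\varphi_\sigma|\le8^{-n}$.

**Proposition 3 (Gain from Fitting Noise).** *Let $(X(\sigma))_\sigma$ be a sum of at most $T$ independent centered random vectors with entries in $[-N,N]$. Suppose that, for some $V>0$ and some set $\mathcal G$ of $(1-\epsilon)N$ grid points,*
$$\mathbb E\,(X(\sigma)-X(\sigma'))^2\ge\frac VN\sum_{v\in\mathcal G}|\varphi_\sigma(v)-\varphi_{\sigma'}(v)|\quad\text{for all }\sigma,\sigma'. \tag{6}$$
*Then, for every deterministic function $S$,*
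$$\mathbb E\max_\sigma\,[X(\sigma)+S(\sigma)]\ge\bar S+c_0(1-4\epsilon)\sqrt V\,n^{3/4}-CT^{11/24},$$
*where $\bar S$ is the average of $S$ over all $\sigma$ and $c_0>0$ is an absolute constant.*

Here $V$ measures the amount of noise. The proposition allows missing grid points and an arbitrary offset $S$ because, under censoring, the bidder can remove some of the noise and influence the rest.

**Theorem 2 (Lower Bound under Full Information).** *There is a distribution of $(v,m)$ such that, on i.i.d. auctions drawn from it, every bidder has $\mathbb ER_T\ge c\sqrt T\log^{3/4}T$.*

By averaging, every bidder suffers this regret on some fixed sequence of auctions.

### 5.2 Censored Feedback

If a random competing bid is repeated $\lambda$ times, it contributes variance of order $\lambda^2$ rather than $\lambda$. A fully informed bidder would exploit the repetition. Under censoring, the adversary can repeat only what the bidder has not seen, and redraw whatever has been seen. Every observation then looks fresh, while the benchmark gains from the added variance.

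The bidder can stop the repetition by bidding low, so the adversary must make low bids costly. It does so with a rising floor on the competing bid. At distance $d$ above the floor, both the length of a repetition and the cost of bidding are proportional to $1/d$. As the floor approaches a given bid level, that level accumulates variance of order $T\sum_d1/d\asymp T\log T$, unless the bidder pays to prevent it. Proposition 3 then applies with $V\asymp T\log T$.

**Theorem 3 (Lower Bound under Censoring).** *For every bidder with censored feedback, there is an adversary with $\mathbb ER_T\ge c\sqrt T\log^{5/4}T$.*

**Corollary 1.** *The minimax regret is $\Theta(\sqrt T\log^{3/4}T)$ under full information and $\Theta(\sqrt T\log^{5/4}T)$ under censored feedback.*

## 6 Concluding Remarks

We have determined, up to constants, the minimax regret against Lipschitz bidding policies under two standard kinds of feedback. The optimal algorithm calibrates a global model on nested regions and lets each region learn its own gap.

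Two directions remain. First, the adversary in Theorem 3 reacts to past bids. For censored feedback against an oblivious adversary, our results place the regret between $\sqrt T\log^{3/4}T$ and $\sqrt T\log^{5/4}T$, and we do not determine its order. Second, NLC runs in polynomial time but is slower than the $O(T^{3/2})$ algorithm of Han et al. (2020a). It would be useful to attain the exact rates at that speed.

## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Drop the index $t$. The probability $\mathbb P(Y\le a)$ equals $\max\{a,v\}$ if $a\ge m$, and equals $a$ otherwise. Hence $1-\ell(a)=(v-a)^+\mathbf 1\{a\ge m\}$, which gives the first claim.

For the second claim, if $U>v$, then $Y=U$ is known. If $U\le v\le a$, then $Y\le a$. In the remaining case, $U\le v$ and the bid is $a$. A loss reveals $m$ and hence $Y$, and a win implies $Y\le m\le a$. ∎

### A.2 Proof of Proposition 1

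For a dyadic interval $I$ of any level, let $f_I$ be the affine function that agrees with $f$ at the endpoints of $I$. Let $d_I$ be the value of $|f-f_I|$ at the midpoint. The Haar coefficient of $f'$ on $I$ has magnitude $2d_I/\sqrt{|I|}$. Bessel's inequality therefore gives $\sum_Id_I^2/|I|\le1/4$.

Define
$$h_I=\sum_{i\ge0}\ \max_{J\subseteq I,\ |J|=2^{-i}|I|}d_J ,$$
with $J$ dyadic. Since $d_J\le|J|/2$, we have $h_I\le|I|$. For a half $I'$ of $I$, we have $|f_{I'}-f_I|\le d_I$ on $I'$ and $h_I\ge d_I+h_{I'}$. Telescoping gives $|f-f_I|\le h_I$ on $I$. By Cauchy–Schwarz and $\sum_i2^{-i/2}\le4$,
$$\sum_I\frac{h_I^2}{|I|}\le4\sum_I\sum_{i\ge0}2^{-i/2}\sum_{J\subseteq I,\ |J|=2^{-i}|I|}\frac{d_J^2}{|J|}\le4. \tag{7}$$

On a level-$j$ region $I$, obtain $g_I$ by rounding the endpoint values of $f_I$ down to $\delta_j\mathbb Z$. Let $\rho_I$ be the smallest multiple of $\delta_j$ that is at least $h_I+3\delta_j$. On a half $I'$,
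$$|g_{I'}-g_I|+\rho_{I'}\le(d_I+\delta_j)+(h_{I'}+2\delta_j)\le\rho_I,$$
so each band refines its parent. The level-0 band has $0\le g\le1$ and $\rho\le5$, so we may replace it by the root. At level $L$, we have $|f-g_I|\le\rho_I\le5\cdot2^{-L}$. This proves the claim about the orders.

Let $k_I=\rho_I/\delta_j$. At the root, $|I|k_I^2\le49L$. Elsewhere, $k_I\le h_I/\delta_j+4$, so
$$|I|k_I^2\le2Lh_I^2/|I|+32|I|.$$
By (7), the sum of $|I|k_I^2$ over levels $0,\dots,L-1$ is at most $89L$. Each of these regions has two outgoing edges. Using (1) and $\log(50k^3)\le4k$, the complexity is at most
$$\sum_I2\cdot\frac{|I|k_I}{\sqrt L}\cdot4k_I\le712\sqrt L.\qquad∎$$

### A.3 Proof of Proposition 2

By (4), (3), and the monotonicity of $q$,
$$\mathbb EA-\mathbb Ea_L=\int_0^1[\mathbb P(a_L<y)-G(y)]\,dy=\mathbb E\int_{a_L}^1\frac{\eta(y)\,dy}{q(y)+\eta(y)}\le2\kappa\sum_{j=1}^L\mathbb E\frac1{D_j}.$$
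Here $D_j=q(a_j+)+\eta_j$ if $a_j<a_{j-1}$, where $q(a_j+)$ is the right limit, and $D_j=\infty$ otherwise. Under full information, $D_j\ge1$, which proves the claim.

Under censoring, we show that $\mathbb P(D_j\le z)\le2z$ for all $z>0$. Suppose that the event is nonempty. Among its finitely many paths, let $a^*$ be the largest value of $a_j$. Choose $y>a^*$ with $q(y)=q(a^*+)\le z$. Every path in the event has $y>a_j$, and hence $\eta(y)\le\eta_j\le z$. By (4),
$$1\ge\mathbb E\frac1{q(y)+\eta(y)}\ge\frac{\mathbb P(D_j\le z)}{2z}.$$
Since $D_j\ge\kappa/7$, it follows that
$$\mathbb E\frac1{D_j}\le\int_0^{7/\kappa}\min\{1,2/x\}\,dx\le2\log(10/\kappa).\qquad∎$$

### A.4 A Potential Inequality

Let $\psi_\eta(z)=(1-e^{-\eta z})/\eta=\int_0^ze^{-\eta x}dx$. For every real $z$, this is at most $z$ and is nonincreasing in $\eta$. It also satisfies
$$\psi_\eta(x+z)=\psi_\eta(x)+e^{-\eta x}\psi_\eta(z). \tag{8}$$

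**Lemma 2.** *We have $\Phi(0)=0$, and the following hold for all edge costs $W$.*

(I) *For every plan, $\Phi(W)$ is at most the total $W$-cost of its edges plus $1/\kappa$ times its complexity.*

(II) *Suppose that $w(u,u')=0$ unless the region of $u'$ contains $v$. Along the random path defined by $W$ and $v$, let $x_j=w(u_{j-1},u_j)$ and $E_j=\exp(-\sum_{i\le j}\eta_ix_i)$, with $E_0=1$. Then*
$$\Phi(W+w)-\Phi(W)\ge\mathbb E\sum_{j=1}^LE_{j-1}\psi_{\eta_j}(x_j)=\mathbb E\sum_{j=1}^L\frac{E_{j-1}-E_j}{\eta_j}.$$

*Proof.* The identity $\Phi(0)=0$ is immediate. For (I), keep only the term selected by the plan in each inner sum of (2), and recurse.

For (II), let $\Delta_u=\Phi_u(W+w)-\Phi_u(W)$ for a band $u$ whose region contains $v$. Only the half containing $v$ changes in (2), so
$$e^{-\eta_u\Delta_u}=\mathbb E\,e^{-\eta_u[w(u,u')+\Delta_{u'}]},$$
where $u'$ is the next band on the path. By (8) and $\eta_{u'}\ge\eta_u$,
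$$\psi_{\eta_u}(\Delta_u)\ge\mathbb E\Big[\psi_{\eta_u}(w(u,u'))+e^{-\eta_uw(u,u')}\psi_{\eta_{u'}}(\Delta_{u'})\Big].$$
Iterate down to level $L$, where $\Delta_u=0$, and use $\Delta\ge\psi_\eta(\Delta)$ at the root. ∎

### A.5 Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given the past and $(v_t,m_t)$. Under this conditioning, $A_t$ and $Y_t$ are independent, and $\mathbb P(O_t=1\mid Y_t)=q(Y_t)$.

*Step 1: The potential pays for the bidder's loss.* Fix a path, and write its costs (5) as $x_j=-d_j+z_j$, where $d_j=a_{j-1}-a_j$. At most one $z_j$ is nonzero. For that index, $\psi_{\eta_j}(z_j)=1/(q(Y_t)+\eta_j)$ and $E_{j-1}\ge1$. For every index, (3) and (8) give
$$\psi_{\eta_j}(x_j)\ge-e^{2\kappa}d_j+\psi_{\eta_j}(z_j),\qquad E_{j-1}\le e^{2\kappa(j-1)}.$$
Therefore
$$\sum_jE_{j-1}\psi_{\eta_j}(x_j)\ge-e^{2\kappa L}(1-a_L)+\frac{O_t}{q(Y_t)+\eta(Y_t)}.$$

Averaged over the path, $O_t$, and $Y_t$, the last term equals $\mathbb E_tG(Y_t)$. This is the probability of a stockout, so $\mathbb E_t\ell_t(A_t)=\mathbb E_tA_t+\mathbb E_tG(Y_t)$. Also, $e^{2\kappa L}-1\le7\kappa L$ because $\kappa L\le1$. Lemma 2(II) and Proposition 2 now give
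$$\mathbb E_t[\Phi(W_t)-\Phi(W_{t-1})]\ge\mathbb E_t\ell_t(A_t)-1-\kappa L(7+2\Lambda). \tag{9}$$

*Step 2: The estimates do not overstate the true costs.* Define $\bar w_t$ by replacing the last term of (5) with $\mathbb P(a'<Y_t\le a)$, and let $\bar W_t=\sum_{s\le t}\bar w_s$. Apply Lemma 2(II) to the costs $\bar W_{t-1}-W_{t-1}$ and the increment $\bar w_t-w_t$. The law of the corresponding path does not depend on $A_t$ or $Y_t$.

Fix a path. Let $p_i=\mathbb P(a_i<Y_t\le a_{i-1})$, and let $p_i'\le p_i$ be the probability that, in addition, $q(Y_t)>0$. The demand lies in at most one of these segments, so
$$\mathbb E_tE_j=\exp\Big(-\sum_{i\le j}\eta_ip_i\Big)\Big(1+\sum_{i\le j}\eta_ip_i'\Big).$$
This is nonincreasing in $j$, because $1+x+y\le(1+x)e^y$ for $x,y\ge0$. The lower bound in Lemma 2(II) thus has nonnegative expectation. Summing over $t$ gives
$$\mathbb E\,\Phi(\bar W_T-W_T)\ge0. \tag{10}$$

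*Step 3: Comparison with all policies.* Along any path, the costs $\bar w_t$ sum to $\ell_t(a_L)-1$. For $f\in\mathcal F$, take its plan from Proposition 1, and apply Lemma 2(I) to $W_T$ and to $\bar W_T-W_T$. Since $\ell_t(a+\epsilon)\le\ell_t(a)+\epsilon$ for $\epsilon\ge0$,
$$\Phi(W_T)+\Phi(\bar W_T-W_T)\le\sum_t[\ell_t(f(v_t))-1]+10\,T2^{-L}+\frac{1424\sqrt L}\kappa .$$
This holds for all $f$ on every realization. Take the infimum over $f$ and then expectations, and use (9), (10), and Lemma 1. This proves the general bound. The stated parameters satisfy $\kappa L\le1$, $2^{-L}\le T^{-1/2}$, and $\log(10/\kappa)\le CL$, which gives the two rates. ∎

## Appendix B: Proofs of the Lower Bounds

We use the Sudakov–Fernique inequality (Adler and Taylor 2007, Theorem 2.2.3): if two finite-dimensional Gaussian vectors $X,X'$ have the same mean vector and $\mathbb E(X_i-X_j)^2\ge\mathbb E(X_i'-X_j')^2$ for all $i,j$, then $\mathbb E\max_iX_i\ge\mathbb E\max_iX_i'$.

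### B.1 Proof of Proposition 3

*Step 1: Gaussian replacement.* There are at most $2^N$ sign vectors. Hence $\mu^{-1}\log\sum_\sigma e^{\mu z_\sigma}$ is within $N/\mu$ of $\max_\sigma z_\sigma$. Its third derivative in a direction $h$ is $\mu^2$ times a third central moment of $h$, so it is at most $8\mu^2\|h\|_\infty^3$ in absolute value.

Following Lindeberg's method, replace the summands of $X$ one at a time by independent Gaussian vectors with the same mean and covariance. The first- and second-order Taylor terms agree. Each original or Gaussian summand $\xi$ has $\mathbb E\|\xi\|_\infty^3\le CN^{9/2}$. The expected maximum of $X+S$ thus changes by at most
$$2N/\mu+C\mu^2TN^{9/2}.$$
With $\mu=T^{-1/3}/N$, this is at most $CT^{1/3}N^{5/2}\le CT^{11/24}$. We may therefore assume that $X$ is Gaussian.

*Step 2: Separation.* Call a cell *good* if at least $3/4$ of its grid points lie in $\mathcal G$. At each level, a fraction at least $1-4\epsilon$ of the cells is good. Fix signs $\tau$ on the cells that are not good, and consider only sign vectors that extend $\tau$.

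Descendants of inactive cells are inactive. Say that $\sigma$ and $\sigma'$ *split* at $I$ if they agree on all strict ancestors of $I$, differ on $I$, and $I$ is active. The splitting cells are good and pairwise disjoint.

Suppose that they split at a cell $I$ of level $i$. On the middle half of $I$, the tents of this level differ by at least $\theta|I|/2$. All later levels change this difference by at most $\theta|I|/7$. Hence $|\varphi_\sigma-\varphi_{\sigma'}|\ge\theta|I|/3=\theta8^{-i}/6$ there. The middle half contains at least $N8^{-i}/4$ points of $\mathcal G$. Writing $i(I)$ for the level of $I$, (6) gives
$$\mathbb E(X(\sigma)-X(\sigma'))^2\ge\frac{V\theta}{24}\sum_{I\text{ splitting}}8^{-2i(I)}. \tag{11}$$

*Step 3: Comparison with a tree process.* Let $\sigma[I]$ be the string of signs on $I$ and its ancestors. Take independent standard Gaussians $\gamma(I,\sigma[I])$, one for each cell and string. With $\alpha^2=V\theta/72$, define
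$$X'(\sigma)=\alpha\sum_{I\text{ good and active under }\sigma}8^{-i(I)}\gamma(I,\sigma[I]).$$
The terms of $X'(\sigma)$ and $X'(\sigma')$ differ only inside splitting cells. A splitting cell of level $i$, together with its descendants, contributes at most
$$2\alpha^28^{-2i}\sum_{l\ge0}8^{-l}\le3\alpha^28^{-2i}$$
to the variance of the difference. By (11) and Sudakov–Fernique, $\mathbb E\max(X+S)\ge\mathbb E\max(X'+S)$, where both maxima are over the extensions of $\tau$.

*Step 4: A greedy choice.* Now draw $\tau$ uniformly. Construct $\sigma^*$ from coarse to fine levels, choosing at each good cell the sign with the larger of its two Gaussians. Given the coarser levels, these Gaussians are fresh. So $\sigma^*$ is uniform over all sign vectors, and $\mathbb ES(\sigma^*)=\bar S$.

Under uniform signs, the slope that decides whether a given cell is active is a sum of at most $n$ martingale differences bounded by $\theta$. Its second moment is at most $1/16$. By Chebyshev's inequality, the cell is active with probability at least $8/9$. The larger of two independent standard Gaussians has mean $\pi^{-1/2}$. Therefore
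$$\mathbb EX'(\sigma^*)\ge\frac{8\alpha}{9\sqrt\pi}\,n(1-4\epsilon)=c_0(1-4\epsilon)\sqrt V\,n^{3/4},\qquad c_0=\frac8{9\sqrt{288\pi}}.\qquad∎$$

### B.2 Proof of Theorem 2

Let $\beta=2^{-8}$. Both lower bounds use the following estimate.

**Lemma 3.** *Let $v\in[1/2,1]$ and $0\le b<b'\le\beta$. Suppose that $Z$ has distribution function $H$, with $H(b)\ge0.9$ and $(v-b)H(b)=(v-b')H(b')$. Then*
$$\mathrm{Var}\big[(v-b')\mathbf 1\{Z\le b'\}-(v-b)\mathbf 1\{Z\le b\}\big]\ge(b'-b)/3.$$

*Proof.* The values of this variable on $\{Z\le b\}$ and on $\{b<Z\le b'\}$ differ by $v-b$. These events have probabilities $H(b)$ and $H(b)(b'-b)/(v-b')$. The variance is at least the product of the two probabilities and $(v-b)^2$. This is at least $0.81\cdot0.49\,(b'-b)$. ∎

Draw $v$ uniformly from the grid. Given $v$, draw $m\in[0,\beta]$ with $\mathbb P(m\le b)=(v-\beta)/(v-b)$ for $b\in[0,\beta]$. Every bid in $[0,\beta]$ has expected reward $v-\beta$, and every other bid has less.

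Consider the policies $\beta/2+\varphi_\sigma\in\mathcal F$. Condition on the values, and let $X(\sigma)$ be the centered total reward of policy $\sigma$. Let $\mathcal G$ contain the grid points that occur at least $T/(2N)$ times. By Lemma 3, (6) holds with $V=T/6$. By Chebyshev's inequality, $\mathbb E\epsilon\le4N/T\le1/8$. Proposition 3 gives
$$\mathbb ER_T\ge\tfrac12c_0\sqrt{T/6}\;n^{3/4}-CT^{11/24}\ge c\sqrt T\log^{3/4}T.\qquad∎$$

### B.3 Proof of Theorem 3

The adversary below keeps hidden randomness fixed until it is queried. A related device appears for bandits with expert advice in Chase et al. (2025).

*Step 1: Parameters.* Let $K=2^n$, $P=K/2^{10}$, $s=\beta/K$, and $B=\lfloor T/(KN)\rfloor$. Then $B\ge K$ and $KNB\ge T/2$. Set $\lambda_d=\lfloor P/d\rfloor$ for $d\le P$, and $\lambda_d=1$ for $d>P$. Define
$$Q=\sum_{d\le P}\lfloor B/\lambda_d\rfloor\lambda_d^2,\qquad V=\frac{NQ}6,\qquad\Gamma=\frac{c_0}4\sqrt V\,n^{3/4},\qquad\zeta=\frac{\Gamma}{NB(1+\log K)}.$$
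We have $\frac14BP\log P\le Q\le BP(1+\log P)$. Hence $V\asymp T\log T$ and $\Gamma\asymp\sqrt T\log^{5/4}T$. For large $T$, we also have $\zeta\le\beta$, $8^{-n}<s/2$, and $2\log P\ge1+\log K$.

*Step 2: The law of the competing bid.* There are $K$ epochs. Each contains one block of $B$ consecutive rounds for each grid value $v$. In any remaining rounds, $m_t=1$, so that bids below 1 earn zero and no bid earns more.

*Strip* $k\le K$ is the bid interval $[(k-1)s,ks)$. In epoch $e$, the *floor* is $(e-1)s$, and strip $k\ge e$ has *depth* $d=k-e+1$. In a round of this epoch with value $v$, define
$$F(b)=\begin{cases}0&\text{below the floor},\\ \dfrac{v-\beta-\zeta/d}{v-b}&\text{on the strip of depth }d,\\ 1&\text{for }b\ge\beta.\end{cases}$$
This is a distribution function, and $F\ge1-4\beta$ from the floor upward. Call $v-\beta-(v-b)F(b)$ the *deficit* of bid $b$. It equals $\zeta/d$ at depth $d$, is at least $\zeta$ below the floor, and is always nonnegative.

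*Step 3: Hidden repetition.* Each strip $k\ge e$ holds a variable $Z_k\in\{0\}\cup((k-1)s,ks]$, drawn independently with distribution function
$$H_k(b)=\frac{F(\min\{ks,\max\{b,(k-1)s\}\})}{F(ks)},\qquad b\ge0.$$
The competing bid is the maximum of the floor and these variables. The product of the $H_k$ telescopes, so this maximum has distribution $F$.

For a strip of depth $d$, cut each block into *runs* of $\lambda_d$ rounds, with a shorter last run if necessary. Say that a bid *touches* strip $k$ if it is below $ks$. The adversary redraws $Z_k$ at the start of every run and after every round in which the strip is touched. Otherwise it keeps $Z_k$ unchanged.

The feedback $\max\{b_t,m_t\}$ does not depend on the variable of an untouched strip. Imagine that all potential draws, and the bidder's random seed, are generated in advance. Changing a draw that has not been touched changes no feedback, no bid, and no redraw time up to that point. Hence, given the seed, the other draws, and which draws are untouched, the untouched draws are independent with their original laws.

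In particular, given the bidder's history and current bid, the current $Z_k$ are independent with laws $H_k$, and $m_t$ has law $F$.

*Step 4: A bidder with a large deficit.* Run the bidder through all $K$ epochs, and let $\Delta$ be its expected total deficit. The constant policy $\beta$ always wins during the epochs and has deficit zero. Thus $\mathbb ER_T\ge\Delta$. If $\Delta\ge\Gamma$, we are done. Assume from now on that $\Delta<\Gamma$.

*Step 5: A strip that is rarely touched.* For $k>K/2$, strip $k$ has each depth $d\le P$ in exactly one epoch. Call its full-length runs in these epochs *counted*. At each grid value, the squared lengths of the counted runs sum to $Q$. Let $J_k$ be the sum of the squared lengths of the counted runs in which strip $k$ is touched.

A bid at depth $i$ touches only strips of depth at least $i$, and $\sum_{i\le d\le P}\lambda_d^2\le2P^2/i$. A bid below the floor contributes at most $2P^2$ to $\sum_kJ_k$, and a bid of at least $\beta$ contributes nothing. Each bid therefore contributes at most $2P^2/\zeta$ times its deficit. So some $k>K/2$ satisfies
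$$\mathbb EJ_k\le\frac{4P^2\Gamma}{\zeta K}=\frac{4P}K\,NBP(1+\log K)\le\frac{32P}K\,NQ=\frac{NQ}{32}. \tag{12}$$

Fix this $k$. The final adversary follows the construction through epoch $k$ and sets $m_t=1$ afterwards. This leaves the law of the first $k$ epochs unchanged. Let $\Pi_0=\sum_t(v_t-\beta)$, summed over these epochs. The bidder's expected reward is at most $\Pi_0$.

*Step 6: The noise in that strip.* The policies $f_\sigma=(k-\frac12)s+\varphi_\sigma$ belong to $\mathcal F$ and take values inside strip $k$. Let $\Pi(\sigma)$ be the total reward of $f_\sigma$. For each fixed $\sigma$,
$$\mathbb E\Pi(\sigma)=\Pi_0-NB\sum_{d\le k}\zeta/d\ge\Pi_0-\Gamma. \tag{13}$$

Call a counted run *intact* if strip $k$ is not touched during it. Throughout an intact run $r$, the value is a constant $v^r$ and the strip holds a single variable $Z^r$. Let $\mathcal H$ be generated by the bidder's seed, the set of intact runs, and all draws other than these $Z^r$. By Step 3, the $Z^r$ are conditionally independent given $\mathcal H$, with their original laws.

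Let $\omega_r$ be the number of rounds of run $r$ in which every strip above $k$ holds the value zero. This number is $\mathcal H$-measurable and at most $P\le N$. In the other rounds of the run, $f_\sigma$ loses. The floor and the lower strips never beat $f_\sigma$. Its reward during an intact run is therefore
$$\omega_r\,(v^r-f_\sigma(v^r))\,\mathbf 1\{Z^r\le f_\sigma(v^r)\}.$$
Its reward in all remaining rounds is $\mathcal H$-measurable.

Put $S=\mathbb E[\Pi\mid\mathcal H]$ and $X=\Pi-S$. Let $Q_v$ be the sum of $\omega_r^2$ over the intact runs with value $v$, and let $\mathcal G=\{v:Q_v\ge Q/2\}$. By Lemma 3, condition (6) holds given $\mathcal H$, with $V=NQ/6$.

*Step 7: Conclusion.* In each round, some strip above $k$ holds a nonzero value with probability $1-F(ks)\le4\beta$. For a run of length $\lambda$, we have $\lambda^2-\omega_r^2\le2\lambda(\lambda-\omega_r)$, and the right side has expectation at most $8\beta\lambda^2$. Since $Q_v\le Q$, (12) gives
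$$\mathbb E\epsilon\le\frac2{NQ}\,\mathbb E\sum_v(Q-Q_v)\le\frac2{NQ}\big(\mathbb EJ_k+8\beta NQ\big)\le\frac18 .$$
Apply Proposition 3 given $\mathcal H$, take expectations, and use (13):
$$\mathbb E\max_\sigma\Pi(\sigma)\ge\Pi_0-\Gamma+\frac{c_0}2\sqrt V\,n^{3/4}-CT^{11/24}=\Pi_0+\Gamma-CT^{11/24}.$$
Hence $\mathbb ER_T\ge\Gamma-CT^{11/24}\ge c\sqrt T\log^{5/4}T$. ∎
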